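Claude

*Autonomous unpublished manuscript*

1. An oracle theorem allows exp{o(n)} nonzero parameters on path diagrams of subexponential growth, under eigenvalue and signal conditions.
2. Without the growth condition, the oracle property can fail with n^{1+ζ} variables.
3. Under an identification margin and strong signals, the theorem extends to global maximizers.

# The oracle property in structural equation models with exponentially many latent variables

**Abstract**

Zhang, Tian and Tang select the structural equation of a Gaussian structural equation model (SEM) by SCAD-penalized likelihood. Their oracle theorem is for fixed dimension, and its assumption of nonsingular information fails once there are two latent variables. We prove a finite-sample version that needs nonsingularity only on the true submodel and allows feedback loops. For path diagrams of bounded degree and subexponential growth, under uniform eigenvalue bounds and a minimum signal condition, a local maximizer has the oracle property whenever the total number $m$ of variables satisfies $\ln m=o(n)$. The number of nonzero parameters may be of order $m$. Beyond this range no estimator is uniformly consistent in the maximum norm. Without the growth condition, the oracle property can fail at $m\le n^{1+\zeta}$ for every $\zeta>0$. Given also an identification margin and signals bounded away from zero, every global maximizer over a suitable compact set is, with high probability, an oracle estimator. We verify the margin for a class of weakly coupled models with cycles.

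*Keywords:* Berry–Esseen bound, High dimension, Oracle property, SCAD, Structural equation models

*2010 MSC:* 62H12, 62H25

## 1. Introduction

An SEM links manifest variables to latent variables, and latent variables to each other. To avoid fixing the second set of links in advance, Zhang, Tian and Tang [22] regress the latent vector on itself and apply the SCAD penalty of Fan and Li [6] to the coefficient matrix. Their main theorem states that some local maximizer is sparse and asymptotically normal.

That theorem has three limitations. Its Condition (C4), a positive definite Fisher information, cannot hold in the model (see Section 2.1). The dimension is fixed. Finally, it says nothing about global maximizers. The usual theory of sparse estimation does not remove the second limitation, because every variable brings its own nonzero variance. A model with more variables than subjects thus has more *nonzero* parameters than subjects.

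In fixed dimension, Huang et al. [9] obtained oracle results for general penalized SEMs. Recently, Asiaee et al. [3] and Khorasani et al. [12] proved selection consistency of global optima, up to equivalence, for models with hidden confounders. The latter allow cycles, and both keep the dimension fixed. For a growing number $s$ of parameters, Fan and Peng [7] obtained normality when $s^5=o(n)$, and the general theory of Gauss and Nagler [8] typically needs $s^2=o(n)$. Poignard and Terada [15] studied sparse loading matrices of growing dimension.

More is known when all variables are observed. High-dimensional acyclic models are treated in [2, 19]. For undirected models, maximum-norm bounds appear in [13, 17]. Ren et al. [18] proved entrywise normality, with no signal condition, when the degree times the logarithm of the dimension is $o(\sqrt n)$. We know of no oracle theorem for a latent SEM with more nonzero parameters than subjects.

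This paper proves such a theorem for path diagrams of bounded degree. Under uniform norm and eigenvalue bounds, the error of the normal approximation for each coordinate is $O(\kappa\ln n/\sqrt n)$, provided that $\kappa^2\ln m/n$ is small. Here $\kappa$ is a row-sum norm of the inverse information of the true submodel. On diagrams of subexponential growth $\kappa$ is bounded, which gives the range $\ln m=o(n)$. On a diagram built from a binary tree, normality can fail just above $m=n$. Under an identification margin and signals bounded away from zero, we also treat global maximizers. When the sparsest representation is unique, their tuning parameter may be as small as a multiple of $\{\ln(mn)/n\}^{1/2}$.

Several ideas come from earlier work. The fixed-point construction in the maximum norm follows Ravikumar et al. [17]. Off-diagonal decay of inverses goes back to Combes and Thomas [5] and Jaffard [10]. Our margin is a quantitative form of the sparsest representation assumption of Raskutti and Uhler [16]. The counterexample accumulates small biases as in Neyman and Scott [14], using the gap between $1/2$ and $1/\sqrt2$ familiar from Kesten and Stigum [11].

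Section 2 gives the model and the main theorems. Section 3 verifies their conditions, Section 4 treats sharpness, and Section 5 discusses limitations. Proofs are in Appendix A and use the bounds of Appendix B.

## 2. Latent variable selection in high dimension

### 2.1. Model formulation

For $n\ge3$ independent subjects, let
$$
y_i=\mu+\Lambda\omega_i+\epsilon_i,\qquad \omega_i=\Pi\omega_i+\delta_i .\tag{1}
$$
Here $y_i\in\mathbb R^p$ is observed, $\omega_i\in\mathbb R^q$ is latent, and $m=p+q$. The errors are independent centered Gaussian vectors with covariance matrices $\Psi_\epsilon=\mathrm{diag}(\tau_j^2)$ and $\Psi_\delta=\mathrm{diag}(\gamma_k^2)$. The matrix $\Pi=(\pi_{ki})$ has zero diagonal, and $I-\Pi$ is invertible. A nonzero $\pi_{ki}$ is an arrow $i\to k$, and cycles are allowed.

The vector $\theta$ collects all off-diagonal entries of $\Pi$ and the free loadings and variances. Any other loadings or variances are fixed at known values. The covariance matrix of $y_i$ is
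$$
V(\theta)=\Lambda\Sigma\Lambda^\top+\Psi_\epsilon,\qquad \Sigma=(I-\Pi)^{-1}\Psi_\delta(I-\Pi^\top)^{-1}.
$$

When $\Psi_\delta$ is free, as in [22], the $q^2$ coordinates of $(\Pi,\Psi_\delta)$ act only through the $q(q+1)/2$ distinct entries of $\Sigma$. The full information matrix therefore has nullity at least $q(q-1)/2$ at every point.

### 2.2. The method of variable selection

The likelihood is maximized in $\mu$ at $\bar y$. Put $S=n^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)^\top$ and $K=V^{-1}$. The penalized log-likelihood is
$$
\ell(\theta)=-nf(\theta)-n\sum_{k\ne i}\phi_\lambda(|\pi_{ki}|),\qquad f(\theta)=\tfrac12\ln\det V+\tfrac12\mathrm{tr}(KS).\tag{2}
$$
The SCAD penalty is defined by $\phi_\lambda(0)=0$ and $\phi'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. It equals $\lambda t$ on $[0,\lambda]$ and $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$.

### 2.3. Asymptotic properties

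For a vector or matrix $X$, let $|X|_1,|X|_2,|X|_\infty$ be the entrywise norms, and let $N_t(X)$ count the entries of modulus greater than $t$. Let $\|X\|$ be the largest absolute row or column sum of a matrix.

Write $\theta^o$ for the true value and $V^o=V(\theta^o)$. Let $\beta$ be the smallest modulus of a nonzero entry of $\Pi^o$, with $\beta=\infty$ if there is none. The *active set* $\mathcal A$ contains all coordinates except the zero entries of $\Pi^o$. An increment of $\theta$ is *active* if it vanishes off $\mathcal A$. The *oracle equations* are
$$
\partial f/\partial\theta_j=0\quad(j\in\mathcal A),\qquad \theta_j=0\quad(j\notin\mathcal A).
$$
With $V_j=\partial V/\partial\theta_j$ and $K$ evaluated at $\theta^o$, define for $j,k\in\mathcal A$
$$
J_{jk}=\tfrac12\mathrm{tr}(KV_jKV_k),\qquad U_j(X)=\tfrac12\mathrm{tr}(KV_jKX).
$$
Thus $J$ is the information per subject in the true submodel.

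The *path diagram* has the $m$ variables as vertices. It has an edge for each nonzero entry of $\Pi^o$ and for each loading that is free or nonzero. For $M\ge1$, let $\Theta(M)$ be the set of $\theta$ whose variances lie in $[1/M,M]$ and for which $\|\Lambda\|$, $\|\Pi\|$, $\|(I-\Pi)^{-1}\|$ and $\|K\|$ are at most $M$. We use two conditions.

**(A1)** $\theta^o\in\Theta(M)$, and the path diagram has maximum degree at most $M$.

**(A2)** The smallest eigenvalue of $J$ is at least $1/M$.

Put
$$
\kappa=1+\|J^{-1}\|,\qquad W=S-\mathrm ES,\qquad \xi=J^{-1}U(W),\qquad \sigma_v^2=v^\top J^{-1}v .
$$
Unless stated otherwise, $c,C$ and numbered constants are positive and depend only on $M$ and $a$. They never depend on $n$, $p$ or $q$.

**Theorem 1 (Consistency).** *Assume (A1) and (A2). There are constants $r_1,c_1,C_1$ with the following property. Let $\ln m\le x\le c_1n/\kappa^2$ and $\alpha=(x/n)^{1/2}$. On an event $E_x$ of probability at least $1-e^{-x}$, the oracle equations have exactly one solution $\hat\theta$ in the box $|\theta-\theta^o|_\infty\le r_1/\kappa$, and*
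$$
|\hat\theta-\theta^o|_\infty<C_1\alpha .
$$
*On the same event, $\hat\theta$ is a strict local maximizer of (2) for every $\lambda$ with $C_1\alpha\le\lambda\le\beta/(a+1)$.*

We call $\hat\theta$ the *oracle estimator*. It is defined arbitrarily when the box does not contain exactly one solution.

**Theorem 2 (Oracle property).** *Assume (A1), (A2) and $\kappa^2\ln m\le c_1n$. Let $E=E_x$ with $x=c_1n/\kappa^2$.*

*(i) (Sparsity) Let $C_1(\ln m/n)^{1/2}\le\lambda\le\beta/(a+1)$. With probability at least $1-\exp\{-cn\min(\lambda^2,\kappa^{-2})\}$, $\hat\theta$ is a strict local maximizer of (2) and $\mathrm{sgn}\,\hat\Pi=\mathrm{sgn}\,\Pi^o$.*

*(ii) (Asymptotic normality) For $j\in\mathcal A$ and $1\le\nu\le n$,*
$$
\big[\mathrm E\{|\hat\theta_j-\theta^o_j-\xi_j|^\nu\mathbf 1_E\}\big]^{1/\nu}\le C\nu\kappa/n.\tag{3}
$$
*For every nonzero active $v$, with $\Phi$ the standard normal distribution function,*
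$$
\sup_t\Big|\Pr\{\sqrt n\,v^\top(\hat\theta-\theta^o)\le t\sigma_v\}-\Phi(t)\Big|\le C\,\frac{|v|_1}{|v|_2}\,\frac{\kappa\ln n}{\sqrt n}.\tag{4}
$$

Neither (3) nor (4) contains $\ln m$. Bounding the remainder by the square of the rate in Theorem 1 would require $\ln m=o(\sqrt n)$ even for bounded $\kappa$. Standard errors can be computed from the information at $\hat\theta$: by Lemma 2 and (A2), the resulting estimate of $\sigma_v$ has relative error $O(\alpha)$ on $E_x$, uniformly in $v$.

Global maximizers need an identification condition, since every ordering of the latent variables gives an acyclic representation of $\Sigma^o$.

**(A3)** The search space $\Theta\subset\Theta(M)$ is compact, and $\mathcal E\subset\Theta$ is a finite set containing $\theta^o$. Every $\theta^*\in\mathcal E$ has $V(\theta^*)=V^o$ and the same number $s_0$ of arrows. Taken as the true value, each $\theta^*$ satisfies (A1), (A2), $\kappa\le M$ and $\beta\ge1/M$, and $\theta^*+h\in\Theta$ for all active $h$ with $|h|_\infty\le1/M$.

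**(A4)** There are $\eta\in(0,r_2]$ and $L,L'>0$ such that every $\theta\in\Theta$ admits a $\theta^*\in\mathcal E$ with
$$
N_{r_2}(\theta-\theta^*)\le L\{N_\eta(\Pi)-s_0\}+L'N_\eta\{V(\theta)-V^o\}.
$$

Here $r_2=r_2(M)$ is a small constant fixed in the proof of Theorem 3. The margin (A4) says that many wrong coordinates cost proportionally many extra arrows or misfitted covariances.

**Theorem 3 (Global maximizers).** *Assume (A3) and (A4). There are $c_2,C_2>0$, depending only on $M,a,\eta,L,L'$, such that every maximizer of (2) over $\Theta$ is the oracle estimator of some $\theta^*\in\mathcal E$:*

*(i) with probability at least $1-2e^{-c_2n\lambda^2}$, if $C_2\ln(mn|\mathcal E|)/n\le\lambda^2\le c_2$;*

*(ii) with probability at least $1-e^{-c_2n\lambda^4}$, whatever the size of $\mathcal E$, if $C_2(\ln m/n)^{1/2}\le\lambda^2\le c_2$.*

*In particular, if $\mathcal E=\{\theta^o\}$, then with these probabilities the global maximizer is unique and equals the $\hat\theta$ of Theorem 2.*

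## 3. Verification of the conditions

The first result replaces all row-sum bounds by eigenvalue bounds. It covers chains, panels of bounded width and lattices of fixed dimension, and it does not require small coefficients.

**Proposition 1.** *Suppose every ball of radius $k$ in the path diagram has at most $G(k)$ vertices, where $\ln G(k)=o(k)$. Suppose that $\Lambda^o$, $\Pi^o$ and $(I-\Pi^o)^{-1}$ have spectral norms at most $M$, the variances lie in $[1/M,M]$, and (A2) holds. Then (A1), (A2) and $\kappa\le M$ hold after enlarging $M$ to a constant depending only on $M$ and $G$.*

Call the measurement model *simple* if it has the following standard form [4]. Each manifest variable loads on one latent variable. Each latent variable has between $3$ and $M$ indicators, the first with loading fixed at $1$. The other indicator loadings and all variances are free, with true moduli in $[1/M,M]$.

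**Proposition 2.** *Let the measurement model be simple, and let the path diagram have degree at most $M$.*

*(i) If $\Pi^o$ is acyclic, and $\Pi^o$ and $(I-\Pi^o)^{-1}$ have spectral norms at most $M$, then the smallest eigenvalue of $J$ is at least $c$.*

*(ii) There is $\rho_0(M)>0$ with the following property. If $\Pi^o$ has no two-cycles and $\|\Pi^o\|\le\rho$, where $0<\rho\le\rho_0$, then (A1), (A2) and $\kappa\le M$ hold after enlarging $M$ to a constant depending only on $M$.*

*(iii) In (ii), suppose also that $\beta\ge10M^2\rho^2$. Suppose that each arrow $i\to k$ has a companion $j\to k$, $j\neq i$, such that $i$ and $j$ are nonadjacent and have no common neighbor except $k$. Let $\Theta$ consist of all $\theta$ with $\|\Pi\|\le2\rho$ whose free loadings and variances have moduli in $[1/(2M),2M]$. Then (A3) and (A4) hold with $\mathcal E=\{\theta^o\}$ and constants depending only on $M$ and $\rho$.*

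An example of (iii), for small $\rho$, is a directed cycle of any length at least three, in which each vertex also has its own explanatory variable and all coefficients equal $\rho/2$.

In fixed dimension, (A4) is automatic if $\mathcal E$ consists of all sparsest representations of $V^o$ in $\Theta$. Indeed, as $\eta\to0$, every limit point of parameters with $|V-V^o|_\infty\le\eta$ and $N_\eta(\Pi)\le s_0$ belongs to $\mathcal E$. For small $\eta$, such parameters therefore lie within $r_2$ of $\mathcal E$ and have $N_\eta(\Pi)=s_0$. One can then take $L=\dim\theta$ and $L'=L(1+s_0)$.

Combining the propositions with Theorem 2 gives the following.

**Corollary 1.** *Consider models satisfying the hypotheses of Proposition 1 or Proposition 2(ii), with $M$ and $G$ fixed. Suppose that*
$$
\ln m=o(n),\qquad n\lambda_n^2/\ln m\to\infty,\qquad \lambda_n\le\beta/(a+1).
$$
*With probability tending to one, $\hat\theta$ is a strict local maximizer of (2) and $\mathrm{sgn}\,\hat\Pi=\mathrm{sgn}\,\Pi^o$. Moreover, $\sqrt n\,v^\top(\hat\theta-\theta^o)/\sigma_v\rightsquigarrow\mathcal N(0,1)$ along every sequence of nonzero active $v$ with $o(n/\ln^2n)$ nonzero entries.*

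## 4. Sharpness

Under (A1) and (A2), $\kappa\le1+M|\mathcal A|^{1/2}\le C\sqrt m$. Theorem 2 therefore gives normality of each coordinate when $m\ln^2n=o(n)$, with no condition on growth. The next result shows that this exponent of $m$ is optimal, as is the range $\ln m=o(n)$ for consistency in the maximum norm.

**Theorem 4.** *(i) Let $q\ge48$ be a multiple of $3$ and $p=3q$. There is a family of models with a common active set, satisfying the hypotheses of Propositions 1 and 2(iii) with absolute constants, for which the following holds. Every estimator $\tilde\theta$ has*
$$
|\tilde\theta-\theta^o|_\infty\ge c\min\{1,(\ln m/n)^{1/2}\}
$$
*with probability at least $1/2$ under some member of the family.*

*(ii) For every $\zeta>0$ there are $M,r,c>0$ and, for all large $n$, a model satisfying (A1) and (A2) with $m\le n^{1+\zeta}$ and a coordinate $j$, such that the following has probability at least $0.9$. Every solution $\tilde\theta$ of the oracle equations with $|\tilde\theta-\theta^o|_\infty\le r$ satisfies*
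$$
|\tilde\theta_j-\theta^o_j|\ge n^{c-1/2}.
$$
*In this model, every local maximizer of (2) with the correct zero pattern solves the oracle equations.*

In (ii) we have $\kappa\le Cn^{(1+\zeta)/2}$. Hence the threshold $\kappa\approx\sqrt n$ in (4) is also sharp in its exponent.

## 5. Discussion

The oracle property does not require the true model to have fewer parameters than subjects. It depends on whether biases of order $1/n$ can accumulate in a single coordinate. Under uniform eigenvalue bounds, subexponential growth of the path diagram prevents this, while exponential growth can allow it.

The results assume Gaussian errors and bounded degree. In growing dimension we have verified (A4) only for the weakly coupled class of Proposition 2(iii). The example in Theorem 4(ii) uses cross-loadings and fixed variances, and we do not know whether the same failure occurs with a simple measurement model. We do not claim that the ECM algorithm of [22] finds the maximizers studied here.

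## Appendix A: Proofs of theorems

We use the notation and Lemmas 1–3 of Appendix B.

**Proof of Theorem 1.** For active $v$ we have $v^\top\xi=\mathrm{tr}(B_vW)$, where
$$
B_v=\tfrac12K^o\,D_{\theta^o}V(J^{-1}v)\,K^o,\qquad 2\,\mathrm{tr}\{(B_vV^o)^2\}=\sigma_v^2\le M|v|_2^2 .
$$
Since $|\mathcal A|\le Cm$, Lemma 3 and a union bound show that
$$
E_x=\{|W|_\infty\le C\alpha,\ |\xi|_\infty\le C\alpha\}
$$
has probability at least $1-e^{-x}$. Also, $S-V^o=W-V^o/n$ and $1/n\le2\alpha^2$. By Lemma 2, $\theta^o+h$ solves the oracle equations exactly when the active increment $h$ satisfies
$$
h=\xi-n^{-1}J^{-1}U(V^o)+J^{-1}R(h,S-V^o).\tag{A.1}
$$

Choose $r_1$ small, and then $c_1$ much smaller. On $E_x$ we have $|S-V^o|_\infty\le C\alpha\le r_1/\kappa$. By (B.5), the right side of (A.1) has Lipschitz constant at most $Cr_1\le1/2$ for $|\cdot|_\infty$ on the box $|h|_\infty\le r_1/\kappa$. Its value at $h=0$ has norm at most $C(\alpha+\kappa\alpha^2)\le C\alpha\le r_1/(2\kappa)$. It therefore has a unique fixed point $\hat h$ in the box, and $|\hat h|_\infty\le C\alpha$.

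At $\hat\theta=\theta^o+\hat h$, the active Hessian of $f$ is $J-\partial R/\partial h$. The second term is symmetric with absolute row sums at most $C\alpha$, so this Hessian is positive definite. Take $C_1$ large. The active entries of $\hat\Pi$ then exceed $\beta-\lambda\ge a\lambda$ in modulus, so their penalty is locally constant. Every inactive partial derivative of $f$ has modulus at most $C\alpha<\lambda/2$ at $\hat\theta$, and hence less than $\lambda$ nearby. Near $\hat\theta$, setting nonzero inactive coordinates to zero thus strictly increases $\ell$. This proves strict local maximality. □

**Proof of Theorem 2.** (i) Apply Theorem 1 with $x=n\min(\lambda^2/C_1^2,c_1/\kappa^2)$.

(ii) Let $z=(\hat h,S-V^o)$, and let $b_\nu$ be the largest $L^\nu$ norm of a coordinate of $z\mathbf 1_E$. On $E$ we have $|z|_\infty\le C\sqrt{c_1}/\kappa\le r_0$, so $b_\nu$ is finite.

In each monomial $P$ of degree at least two, single out two factors $z_k,z_l$. On $E$, $|P(z)|\le r_0^{\deg P-2}|z_kz_l|$. The coefficients in (B.4) are deterministic, so the Minkowski and Hölder inequalities give
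$$
\|R_j(z)\mathbf 1_E\|_{L^\nu}\le C\min\big(\sqrt{c_1}\,b_\nu/\kappa,\ b_{2\nu}^2\big).\tag{A.2}
$$
Insert the first bound in (A.1) and use Lemma 3. For $1\le\nu\le2n$,
$$
b_\nu\le C(\nu/n)^{1/2}+C\kappa/n+C\sqrt{c_1}\,b_\nu .
$$
For small $c_1$ the last term is absorbed, and $\kappa\le\sqrt n$. Thus $b_\nu\le C(\nu/n)^{1/2}$. The second bound in (A.2), inserted in (A.1), now gives (3).

By Lemma 3, the law of $\sqrt n\,v^\top\xi/\sigma_v$ is within $C/\sqrt n$ of $\mathcal N(0,1)$ in Kolmogorov distance. By (3) with $\nu=\ln n$ and Markov's inequality,
$$
\Pr\{|v^\top(\hat h-\xi)|>C\kappa|v|_1\ln n/n\}\le n^{-1}+e^{-c_1n/\kappa^2}\le C\kappa/\sqrt n .
$$
Finally, $\sigma_v\ge c|v|_2$ because $\|J\|\le C$. As $\Phi$ is Lipschitz, (4) follows. □

**Proof of Theorem 3.** Constants may now depend on $\eta,L,L'$, except those that determine $r_2$. For a small constant $c'$, put $\alpha=c'\lambda$ in case (i) and $\alpha=c'\lambda^2$ in case (ii). Let $x=n\alpha^2$. For large $C_2$, we have $x\ge\ln(mn|\mathcal E|)$ in case (i) and $x\ge\ln m$ in case (ii).

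Work on the event $|W|_\infty\le C\alpha$, which has probability at least $1-e^{-x}$. Since $\kappa\le M$, it implies $|\xi|_\infty\le C\alpha$ for every $\theta^*\in\mathcal E$. The proof of Theorem 1 therefore applies to all members of $\mathcal E$ at once, and their oracle estimators lie in $\Theta$.

*Step 1: a basic inequality.* Fix $\theta\in\Theta$ and take $\theta^*$ from (A4). From now on, "active" refers to $\theta^*$, and $\hat\theta$ is its oracle estimator. Put
$$
h=\theta-\hat\theta,\qquad \hat V=V(\hat\theta),\qquad \Delta=|V(\theta)-\hat V|_2 .
$$
Let $\mathcal D$ consist of the active coordinates with $|\theta_j-\theta^*_j|>r_2$ and the inactive ones with $|\theta_j|>\eta$. Write $h=u+w$, where $u$ is the part of $h$ on the active coordinates outside $\mathcal D$. Let $t$ be the part of $h$ on the inactive coordinates outside $\mathcal D$. Then
$$
|u|_\infty\le2r_2,\qquad \|w\|\le C,\qquad |w|_1\le C|\mathcal D|+|t|_1 .
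$$
Condition (A2) gives $|D_{\theta^*}V(u)|_2\ge c|u|_2$. For small $r_2$, (B.2) then gives $|V(\hat\theta+u)-\hat V|_2\ge c|u|_2$. Hence $|u|_2\le C(\Delta+|w|_2)$, and
$$
\langle h\rangle^2\le C(\Delta^2+|w|_1).\tag{A.3}
$$

Let $e=N_\eta(\Pi)-s_0$ and $N=N_{r_2}(\theta-\theta^*)$, and take $2r_2<1/M$. At least $s_0-N$ active entries of $\Pi$ exceed $\eta$ in modulus, so at most $e+N$ inactive entries do. Since $|\hat V-V^o|_\infty\le\eta/2$, we also have $N_\eta\{V(\theta)-V^o\}\le4\Delta^2/\eta^2$. By (A4),
$$
|\mathcal D|\le2N+e\le(2L+1)e+C\Delta^2 .
$$
As $a\lambda\le\eta$, the penalty sum at $\theta$ minus that at $\hat\theta$ is at least
$$
\tfrac12(a+1)\lambda^2e+\sum_j\phi_\lambda(|t_j|)\ge c\lambda^2|\mathcal D|-C\lambda^2\Delta^2+\lambda\sum_j\min(|t_j|,\lambda).
$$
Next, $f(\theta)-f(\hat\theta)$ equals the Kullback–Leibler divergence of $\mathcal N(0,\hat V)$ from $\mathcal N\{0,V(\theta)\}$ plus $Z/2$, where
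$$
Z=\mathrm{tr}[\{K(\theta)-K(\hat\theta)\}(S-\hat V)].
$$
The divergence is at least $c\Delta^2$, because the eigenvalues of both matrices lie in $[c,C]$. Put $Q=|\mathcal D|+\sum_j\min(|t_j|/\alpha,1)$. For small $c_2$ we obtain
$$
\{\ell(\hat\theta)-\ell(\theta)\}/n\ge c\Delta^2+c\max(\lambda\alpha Q,\ \lambda^2|w|_1)-|Z|/2.\tag{A.4}
$$

*Step 2: proof of (ii).* The oracle equations give $\mathrm{tr}\{D_{\hat\theta}K(u)(S-\hat V)\}=0$. Since $|S-\hat V|_\infty\le C\alpha$, (B.3) and (A.3) yield
$$
|Z|\le C\alpha(\langle h\rangle^2+|w|_1)\le C\alpha(\Delta^2+|w|_1).\tag{A.5}
$$
With $\alpha=c'\lambda^2$, the right side of (A.4) is positive unless $\Delta=0$ and $w=0$. In that case $\theta=\hat\theta$ by (A.3). This proves (ii).

For (i) it suffices to show that, outside a further event of probability $e^{-x}$, all $\theta\in\Theta$ satisfy
$$
|Z|\le C(\alpha\Delta^2+\alpha\Delta\sqrt Q+\alpha^2Q).\tag{A.6}
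$$
Indeed, with $\alpha=c'\lambda$ these terms are absorbed by $c\Delta^2+c\lambda\alpha Q$ in (A.4). If $Q<1$, then $|w|_1=\alpha Q$, and (A.5) gives (A.6). Assume therefore that $Q\ge1$, and put $k=\lceil Q\rceil$ and $\bar\Delta=\Delta+\alpha\sqrt k$.

*Step 3: moving to a deterministic base point.* Let $W^\perp=W-D_{\theta^*}V(\xi)$. By the definition of $\xi$,
$$
\mathrm{tr}\{D_{\theta^*}K(v)W^\perp\}=0\quad\text{for all active }v.\tag{A.7}
$$
Equations (A.1), (B.2) and (B.5) give $|S-\hat V-W^\perp|_\infty\le C\alpha^2$ and $|W^\perp|_\infty\le C\alpha$. Define
$$
Z^*(h)=\mathrm{tr}[\{K(\theta^*+h)-K^o\}W^\perp],\qquad \Delta^*(h)=|V(\theta^*+h)-V^o|_2 .
$$
The point $\theta^*+h$ is within $C\alpha$ of $\theta$ in $\|\cdot\|$, so it lies in $\Theta(2M)$.

For $\vartheta\in\{\theta^*,\hat\theta\}$, let $\Gamma(\vartheta)=K(\vartheta+h)-K(\vartheta)-D_\vartheta K(u)$. Then $Z=\mathrm{tr}\{\Gamma(\hat\theta)(S-\hat V)\}$ and $Z^*(h)=\mathrm{tr}\{\Gamma(\theta^*)W^\perp\}$. Applying (B.1) twice expresses $\Gamma(\vartheta)$ as $D_\vartheta K(w)$ plus finitely many terms
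$$
X(\vartheta+h)\,H\,Y(\vartheta)\,H'\,Y'(\vartheta),
$$
where $H,H'$ are blocks of $h$ and $X,Y,Y'\in\mathcal F$. Each coefficient matrix changes by at most $C\alpha$ in $\|\cdot\|$ when $\theta^*$ is replaced by $\hat\theta$. Since $|w|_1\le Ck$, (A.3) gives
$$
|\Gamma(\theta^*)|_1\le C(\Delta^2+k),\qquad |\Gamma(\hat\theta)-\Gamma(\theta^*)|_1\le C\alpha(\Delta^2+k).
$$
Together with (B.2) for $V$, this shows that
$$
|Z-Z^*(h)|\le C\alpha^2(\Delta^2+k),\qquad \Delta^*(h)\le\Delta+C\alpha|h|_2\le C\bar\Delta.\tag{A.8}
$$

*Step 4: a partition with few cells.* Let $\mathcal H_k$ be the deterministic set of increments $h$ such that:

- $\theta^*+h\in\Theta(2M)$;
- at most $k$ active coordinates of $h$ exceed $2r_2$ in modulus;
- the sum of $\min(|h_j|/\alpha,1)$ over the inactive coordinates is at most $k$.

The increment of Step 1 belongs to $\mathcal H_k$. Every $h\in\mathcal H_k$ splits as $u+w$ with $u$ active, $|u|_\infty\le2r_2$, $\|w\|\le C$ and $|w|_1\le Ck$. As in (A.3), it satisfies $\langle h\rangle^2\le C\{\Delta^*(h)^2+k\}$.

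Let $X$ range over the coefficient matrices $X_i,Y_i$ in (B.1) for $F=V$. For some $C_3=C_3(M)$,
$$
\|X(\theta^*+u)-X(\theta^*)\|\le C_3r_2,\qquad |X(\theta^*+h)-X(\theta^*+u)|_1\le Ck .
$$
Call a variable *heavy* if its row or column in some $X(\theta^*+h)-X(\theta^*)$ has absolute sum above $2C_3r_2$. There are at most $Ck$ heavy variables.

Let $\mathcal B(h)$ consist of the active coordinates whose row or column is a heavy variable, and the inactive coordinates with $|h_j|>\alpha$. Then $|\mathcal B(h)|\le Ck$. Partition $\mathcal H_k$ according to $\mathcal B(h)$ and the integers $\lfloor h_j/\alpha\rfloor$, $j\in\mathcal B(h)$. The number of cells is at most $(Cm^2/\alpha)^{Ck}\le e^{Ckx}$. In each cell, fix a point $h'$ at which $\Delta^*$ is within $\alpha$ of its infimum over the cell.

Let $h'$ represent the cell of our $h$, so that $\Delta^*(h')\le C\bar\Delta$. Write $h-h'=v+v'$, where $v$ is the part on the active coordinates outside $\mathcal B(h)$. Then $|v'|_\infty\le2\alpha$ and $|v'|_1\le C\alpha k$, so $|v'|_2\le C\alpha\sqrt k$.

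The blocks of $v$ avoid the variables that are heavy for $h$ or $h'$. The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence
$$
|D_{\theta^*+h,\theta^*+h'}V(v)-D_{\theta^*}V(v)|_2\le C\sqrt{r_2}\,|v|_2 ,
$$
with $C$ depending on $M$ but not on $r_2$. For small $r_2$, (A2) now gives
$$
|v|_2\le C\{\Delta^*(h)+\Delta^*(h')+|v'|_2\}\le C\bar\Delta .
$$
Apply (B.1) to $K$ and treat $v$ and $v'$ separately. By (A.7) and (B.3),
$$
|Z^*(h)-Z^*(h')|\le C\alpha\{(\langle h\rangle+\langle h'\rangle)|v|_2+|v'|_1\}\le C\alpha\{(\Delta+\sqrt k)\bar\Delta+\alpha k\}.\tag{A.9}
$$

*Step 5: the representatives.* Put $K'=K(\theta^*+h')-K^o$, and $d_j=\mathrm{tr}\{K'V_j(\theta^*)\}$ for active $j$. Then $Z^*(h')=\mathrm{tr}(BW)$ for the deterministic matrix
$$
B=K'-\tfrac12K^o\,D_{\theta^*}V(J^{-1}d)\,K^o .
$$
We have $|d|_2\le C|K'|_2\le C\Delta^*(h')$ and $|d|_\infty\le C$. Since $\kappa\le M$, it follows that $|B|_2\le C\Delta^*(h')$ and $\|B\|\le C$.

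Apply Lemma 3 with $y$ a large multiple of $kx$, and sum over all cells, all $k\ge1$ and all $\theta^*\in\mathcal E$. Outside an event of probability $e^{-x}$, every representative satisfies
$$
|Z^*(h')|\le C\{\alpha\sqrt k\,\Delta^*(h')+\alpha^2k\}.
$$
With (A.8), (A.9) and $k\le2Q$, this proves (A.6). □

**Proof of Proposition 1.** Constants here depend on $M$ and $G$. Let $d$ be the distance in the path diagram, and locate each active coordinate at its row variable. Call a matrix *localized* if $|X_{ij}|\le Ce^{-cd(i,j)}$. By subexponential growth, localized matrices have $\|X\|\le C$, and their products are localized.

If $X$ is localized and $X^{-1}$ has bounded spectral norm, then $X^{-1}$ is localized. We recall the argument of [5]. Fix $i_0$ and $k$, and let $Y=\mathrm{diag}[e^{t\min\{d(i,i_0),k\}}]$. For small $t>0$ we have $\|YXY^{-1}-X\|\le Ct$, so $YX^{-1}Y^{-1}$ has bounded spectral norm. Reading its $(i,i_0)$ entry and letting $k\to\infty$ proves the claim.

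It follows in turn that $(I-\Pi^o)^{-1}$, $V^o$ and $K^o$ are localized, the last because $V^o\succeq I/M$. This gives (A1). By (B.1), $J_{jk}$ is a sum of boundedly many products of two entries of localized matrices. Each of these entries links an endpoint of coordinate $j$ to an endpoint of coordinate $k$. Thus $J$ is localized, and by (A2) so is $J^{-1}$. □

**Proof of Proposition 2.** (i) Label the indicators of $\omega_k$ by $1,2,3,\dots$. Then
$$
\Sigma_{kk}=V_{12}V_{13}/V_{23},\qquad \Lambda_{ik}=V_{1i}/\Sigma_{kk}\ \ (i\ne1),\qquad \tau_i^2=V_{ii}-\Lambda_{ik}^2\Sigma_{kk}.\tag{A.10}
$$
For $l\ne k$, $\Sigma_{kl}$ is the covariance of the first indicators of $\omega_k$ and $\omega_l$. Let $h$ be active, and write a dot for the derivative at $\theta^o$ in the direction $h$. These formulas give $|\dot\Lambda|_2+|\dot\Psi_\epsilon|_2+|\dot\Sigma|_2\le C|\dot V|_2$. With $A=I-\Pi^o$,
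$$
A\dot\Sigma A^\top=\dot\Psi_\delta+X+X^\top,\qquad X=\dot\Pi A^{-1}\Psi^o_\delta .
$$
In a topological order, $X$ is strictly triangular, so the three terms have disjoint supports. Hence $|h|_2^2\le C|\dot V|_2^2\le Ch^\top Jh$.

(ii) Let $\theta^\flat$ be $\theta^o$ with $\Pi$ replaced by $0$, and keep the same active set. This base point is used for dimension counts in [1]. The matrix $V(\theta^\flat)$ is block diagonal with blocks of bounded size, so $\theta^\flat\in\Theta(C)$.

No two arrows join the same pair of variables. The argument of (i) therefore applies at $\theta^\flat$, with $X=\dot\Pi\Psi^o_\delta$. For the same reason, $J(\theta^\flat)$ is block diagonal, with one block for each latent variable and one for each arrow. Thus $\|J(\theta^\flat)^{-1}\|\le C$. Lemma 2 at $\theta^\flat$ gives $\|J-J(\theta^\flat)\|\le C\rho$. For small $\rho_0$, Neumann series give all three conclusions.

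(iii) The same perturbation from $\Pi=0$ shows that $\Theta\subset\Theta(C)$, and (A3) follows from (ii). We prove (A4) for any given $r_2$ by taking $\eta$ small. Constants $C$ below do not depend on $\eta$.

Fix $\theta\in\Theta$ and let $N=N_\eta\{V(\theta)-V^o\}$. Say that an array has *excess* $b$ if it equals $X+Y$ with $|X|_\infty\le C\eta$ and $|Y|_1\le Cb$. By (A.10), the differences of $\Lambda$, $\Psi_\epsilon$ and $\Sigma$ from their true values have excess $N$. With $T=\Sigma^{-1}$, so does $T-T^o=-T(\Sigma-\Sigma^o)T^o$. Hence $|T_{ij}-T^o_{ij}|\le C\eta$ except at no more than $CN/\eta$ positions, which we call *bad*.

For $i\ne j$,
$$
T_{ij}=-\pi_{ij}/\gamma_i^2-\pi_{ji}/\gamma_j^2+\sum_l\pi_{li}\pi_{lj}/\gamma_l^2.\tag{A.11}
$$
The sum has modulus at most $8M\rho^2$ at $\theta$ and at most $M\rho^2$ at $\theta^o$. If a true arrow joins $i$ and $j$, and $(i,j)$ is not bad, then
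$$
2M(|\pi_{ij}|+|\pi_{ji}|)\ge\beta/M-9M\rho^2-C\eta>4M\eta .
$$
For each such arrow, choose one of these two entries with modulus above $\eta$. Call all other entries of $\Pi$ with modulus above $\eta$ *extra*, and let $N'$ be their number. Then
$$
N'\le N_\eta(\Pi)-s_0+CN/\eta.\tag{A.12}
$$

Suppose the chosen entry reverses a true arrow $i\to k$, and let $j\to k$ be its companion. Suppose also that rows and columns $i$ and $j$ contain no extra entry. Then $\pi_{ij}$, $\pi_{ji}$ and at least one factor of each product in (A.11) have modulus at most $\eta$. Thus $|T_{ij}|\le C\eta$, whereas $|T^o_{ij}|\ge\beta^2/M$, so $(i,j)$ is bad. As degrees are bounded, at most $C(N'+N/\eta)$ arrows are reversed. The inactive part of $\Pi$ therefore has excess $N'+N/\eta$.

Put $\Omega=(\Psi_\delta^o)^{-1}$, $\Xi=\Psi_\delta^{-1}-\Omega$ and $H=\Pi-\Pi^o$. Then
$$
T-T^o=(I-\Pi)^\top\Xi(I-\Pi)-H^\top\Omega(I-\Pi)-(I-\Pi^o)^\top\Omega H .
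$$
Hold the factors $I-\Pi$ fixed and view the right side as a linear map of $(\Xi,H)$. It differs from $\Xi-H^\top\Omega-\Omega H$ by a map of norm at most $C\rho$ for both $|\cdot|_1$ and $|\cdot|_\infty$.

Read this identity on the diagonal and at the true arrows. For small $\rho_0$, a Neumann series expresses $\Xi$ and the active part of $H$ linearly in $T-T^o$ and the inactive part of $H$, with bounded norm in both senses. Hence $\theta-\theta^o$ has excess $N'+N/\eta$. Once $C\eta\le r_2/2$, this gives $N_{r_2}(\theta-\theta^o)\le C(N'+N/\eta)/r_2$. Now (A.12) yields (A4). □

**Proof of Theorem 4.** (i) Take three indicators per latent variable, unit loadings and variances, and $q/3$ disjoint structures $i\to k\leftarrow j$ with coefficients $\rho/4$. Here $\rho$ is small and fixed. The $l$th model adds $t\le\rho/4$ to one coefficient of the $l$th structure. The parameters are $t$ apart in $|\cdot|_\infty$, and the pairwise Kullback–Leibler divergences of the samples are at most $Cnt^2$.

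By Fano's inequality [21], any rule for choosing among these models errs with probability at least $1-(Cnt^2+\ln2)/\ln(q/3)$ under one of them. Take $t=c\min\{1,(\ln m/n)^{1/2}\}$ and apply this to the rule that picks the parameter nearest to $\tilde\theta$.

(ii) *The model.* Choose $b\in(1/2,1/\sqrt2)$ with $(1+\zeta)\log_2(2b)>1/2$. A constant $\psi\in(0,1)$ will be chosen last. Let $\mathcal T$ be the complete binary tree of depth $d$ with root $\varnothing$, and let $|v|$ be the depth of a vertex $v$. Attach a new child $v'$ to each leaf $v$, obtaining a tree $\mathcal T^+$. There is one manifest variable for each vertex of $\mathcal T^+$, and $\Pi^o=0$.

- Each nonroot $v\in\mathcal T$ has two latent variables, with free variances $\gamma_{v+}^2,\gamma_{v-}^2$ of true value $1/2$. Their loadings are fixed at $1$ on $y_v$, and at $+\sqrt b$ and $-\sqrt b$, respectively, on the parent of $v$.
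- Each leaf $v$ of $\mathcal T$ has one more latent variable, with variance fixed at $\psi$. Its loading on $y_{v'}$ is fixed at $1$, and its loading on $y_v$ is free with true value $0$.
- The error variances $\tau_\varnothing^2$ and $\tau_{v'}^2$ are free, with true values $2$ and $2-\psi$. The others are fixed at $1$.

Take the largest $d$ with $m\le n^{1+\zeta}$. Then $(2b)^d\ge n^{1/2+c}$ for large $n$. No active coordinate is penalized, which proves the last sentence of the theorem.

Put $s_v=\gamma_{v+}^2+\gamma_{v-}^2$ for nonroot $v$, and $s_\varnothing=\tau_\varnothing^2-1$. When $\Pi=0$, the matrix $V$ lies in the space $\mathcal L$ of symmetric matrices supported on the diagonal and the edges of $\mathcal T^+$. The entry joining a nonroot $v\in\mathcal T$ to its parent is $\sqrt b(\gamma_{v+}^2-\gamma_{v-}^2)$, and
$$
V_{vv}=\begin{cases}1+s_v+b(s_{v0}+s_{v1}),& v\text{ has children }v0,v1\text{ in }\mathcal T,\\ 1+s_v+V_{vv'}^2/\psi,& v\text{ is a leaf of }\mathcal T.\end{cases}
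$$
Solving from the leaves upward shows that the map from the active coordinates to $\mathcal L$ has a polynomial inverse. In particular,
$$
s_\varnothing=\sum_{v\in\mathcal T}(-b)^{|v|}(V_{vv}-1)-\frac{(-b)^d}{\psi}\sum_{|v|=d}V_{vv'}^2.\tag{A.13}
$$
The matrix $V^o$ is diagonal, has diagonal entries in $[2,4]$, and does not depend on $\psi$. So (A1) holds. The operator that sums over the two children has spectral norm $\sqrt2$, and $b\sqrt2<1$. The Jacobian at $\theta^o$ therefore has an inverse whose spectral norm is bounded uniformly in $d$. This gives (A2).

*A second parametrization.* Consider another SEM with $\Pi^o=0$, error variances fixed at $1$, and one latent variable for each $v\in\mathcal T^+$. This variable has a free variance $\gamma_v^2$, loading $1$ on $y_v$, and a free loading $l_v$ on the parent of $v$, if there is one. It represents $V^o$ with $l_v=0$ and $\gamma_v^2=V^o_{vv}-1$. Its information matrix is diagonal, so its $M$ and $\kappa$ are bounded by absolute constants.

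Let $\hat V$ be the covariance matrix fitted by its oracle estimator. By (3) and Lemma 3, on an event $E$ with $\Pr(E)\to1$, the diagonal and edge entries satisfy
$$
\hat V_{ij}-V^o_{ij}=W_{ij}+R_{ij},\qquad \mathrm E(R_{ij}^2\mathbf 1_E)\le C/n^2.\tag{A.14}
$$
The constant here is absolute.

Any $V\in\mathcal L$ with $|V-V^o|_\infty\le t\le1/8$ is represented in the second model by
$$
\gamma_v^2=V_{vv}-1-\sum_{u\text{ child of }v}V_{uv}^2/\gamma_u^2,\qquad l_u=V_{uv}/\gamma_u^2 .
$$
By induction from the leaves, these parameters lie within $2t$ of their true values.

Now let $\tilde\theta$ solve the oracle equations of the first model, with $|\tilde\theta-\theta^o|_\infty\le r$. Its Jacobian is invertible, so $V(\tilde\theta)$ is a stationary point of the likelihood on $\mathcal L$. For small $r$, the corresponding parameter of the second model solves that model's oracle equations and lies in the box of Theorem 1. Hence $V(\tilde\theta)=\hat V$ on $E$.

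*The bias.* By (A.13) and (A.14), the error of $\tilde\theta$ in the coordinate $\tau_\varnothing^2$ is
$$
\sum_{v\in\mathcal T}(-b)^{|v|}W_{vv}+\sum_{v\in\mathcal T}(-b)^{|v|}R_{vv}-\frac{(-b)^d}{\psi}\sum_{|v|=d}\hat V_{vv'}^2 .
$$
The first sum has independent centered terms and $2b^2<1$, so it is $O_p(n^{-1/2})$.

On $E$, the second sum has $L^1$ norm at most $C_b(2b)^d/n$, where $C_b$ does not depend on $\psi$. Its modulus exceeds $20C_b(2b)^d/n$ with probability at most $0.05+o(1)$.

In the third sum, $\hat V_{vv'}^2\ge W_{vv'}^2/2-R_{vv'}^2$. The $W_{vv'}$ are independent, with second moment $4(n-1)/n^2$ and fourth moment $O(n^{-2})$. Hence $\sum_{|v|=d}\hat V_{vv'}^2\ge2^d/n$ with probability tending to one.

Choose $1/\psi=20C_b+2$. For large $n$, with probability at least $0.9$, the error has modulus at least $(2b)^d/n\ge n^{c-1/2}$. □

## Appendix B: Partial derivatives and auxiliary bounds

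For a matrix $H$, form the vectors of its absolute row sums and of its absolute column sums. Let $\langle H\rangle$ be the larger of their Euclidean norms. The following inequalities are elementary, for $\nu=1,2,\infty$:
$$
|XHY|_\nu\le\|X\|\,|H|_\nu\|Y\|,\qquad \langle XHY\rangle\le\|X\|\langle H\rangle\|Y\|,
$$
$$
|HH'|_1\le\langle H\rangle\langle H'\rangle,\qquad |H|_2^2\le\langle H\rangle^2\le\|H\|\,|H|_1 .
$$

The *blocks* of an increment $h$ are the corresponding increments of $\Lambda,\Pi,\Psi_\epsilon,\Psi_\delta$ and their transposes. Define $\|h\|$ and $\langle h\rangle$ as maxima over the blocks. Under (A1), an active $h$ has $\|h\|\le M|h|_\infty$ and $\langle h\rangle\le\sqrt M|h|_2$. By Neumann series, every point within distance $c$ of $\Theta(M)$ in $\|\cdot\|$ lies in $\Theta(2M)$.

Let $\mathcal F$ be the class of matrix functions formed by sums and products of $I$, $\Lambda$, $\Pi$, $\Psi_\epsilon$, $\Psi_\delta$, $(I-\Pi)^{-1}$, $K$ and their transposes. We use only finitely many members, the same in every dimension.

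**Lemma 1.** *For $F\in\mathcal F$ there are finitely many $X_i,Y_i\in\mathcal F$ such that*
$$
F(\theta)-F(\theta')=D_{\theta,\theta'}F(\theta-\theta'),\qquad D_{\theta,\theta'}F(h)=\sum_i\pm X_i(\theta)H_iY_i(\theta'),\tag{B.1}
$$
*where each $H_i$ is a block of $h$. The derivative of $F$ at $\theta$ is $D_\theta F=D_{\theta,\theta}F$. For points of $\Theta(2M)$, the linear map $D_{\theta,\theta'}F$ has norm at most $C$ for each of $|\cdot|_1,|\cdot|_2,|\cdot|_\infty,\|\cdot\|,\langle\cdot\rangle$. Moreover, for such points and $\nu=1,2,\infty$,*
$$
|D_{\theta,\theta'}F(h)-D_{\vartheta,\vartheta'}F(h)|_\nu\le C(\|\theta-\vartheta\|+\|\theta'-\vartheta'\|)|h|_\nu,\tag{B.2}
$$
$$
|D_{\theta,\theta'}F(h)-D_{\vartheta,\vartheta'}F(h)|_1\le C(\langle\theta-\vartheta\rangle+\langle\theta'-\vartheta'\rangle)\langle h\rangle.\tag{B.3}
$$

**Proof.** Equation (B.1) follows by induction from the identities
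$$
XY-X'Y'=X(Y-Y')+(X-X')Y',\qquad X^{-1}-X'^{-1}=-X^{-1}(X-X')X'^{-1}.
$$
Members of $\mathcal F$ are bounded in $\|\cdot\|$ on $\Theta(2M)$, which gives the norm bounds. In particular, the $X_i$ and $Y_i$ are themselves Lipschitz for $\|\cdot\|$ and $\langle\cdot\rangle$. Changing one factor at a time in (B.1) gives (B.2) and (B.3). □

**Lemma 2.** *Assume (A1). Let $z$ collect the coordinates of an active $h$ and the distinct entries of $S-V^o$. There is a constant $r_0$ such that, for every coordinate $j$, the function $g_j=-\partial f(\theta^o+h)/\partial\theta_j$ is a series over nonconstant monomials $P$ when $|z|_\infty\le r_0$:*
$$
g_j=\sum_Pc_{jP}P(z),\qquad \sum_P|c_{jP}|\,r_0^{\deg P}\le C.\tag{B.4}
$$
*For $j\in\mathcal A$ we have $g_j=U_j(S-V^o)-(Jh)_j+R_j(z)$, where $R_j$ contains the terms of degree at least two. For $|z|_\infty\le r_0/2$,*
$$
|g_j|\le C|z|_\infty,\qquad |R_j|\le C|z|_\infty^2,\qquad \sum_k|\partial R_j/\partial z_k|\le C|z|_\infty.\tag{B.5}
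$$
*Also $\|J\|\le C$, $|U(X)|_\infty\le C|X|_\infty$, and $\|J(\theta^o+h)-J\|\le C|h|_\infty$ for $|h|_\infty\le c$. All of this remains true if some zero entries of $\Pi^o$ are declared active, provided the degree bound is kept.*

**Proof.** Give a power series the norm $\sum_P|c_P|r_0^{\deg P}$. For a matrix of series, replace each entry by its norm and then apply $\|\cdot\|$ or $|\cdot|_1$. The first matrix norm is complete and submultiplicative, and $|XHY|_1\le\|X\|\,|H|_1\|Y\|$ still holds.

Each block of $h$ has norm at most $Mr_0$. For small $r_0$, the Neumann series for $(I-\Pi)^{-1}$ and then for $K$ converge. The members of $\mathcal F$ are thus matrices of series with $\|\cdot\|\le C$. By (B.1), $V_j$ is a finite sum of terms $\pm XHY$ with $|H|_1\le1$. Hence $|KV_jK|_1\le C$ as a matrix of series. Each entry of $S-V$ has series norm at most $C$, and
$$
g_j=\tfrac12\mathrm{tr}\{KV_jK(S-V)\}.
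$$
This proves (B.4) and identifies the linear terms. The bounds (B.5) and those on $J$ and $U$ follow term by term. Finally, $J(\theta^o+h)-J$ is symmetric and equals $-\partial R/\partial h$ evaluated at $S=V(\theta^o+h)$, where $|z|_\infty\le C|h|_\infty$. □

**Lemma 3.** *Assume (A1), and let $B\ne0$ be a deterministic symmetric matrix with spectral norm $\|B\|_{\rm sp}$. For $y>0$,*
$$
\Pr\{|\mathrm{tr}(BW)|>C|B|_2(y/n)^{1/2}+C\|B\|_{\rm sp}\,y/n\}\le2e^{-y}.
$$
*For $1\le\nu\le2n$, the $L^\nu$ norm of $\mathrm{tr}(BW)$ is at most $C|B|_2(\nu/n)^{1/2}$. The law of $\sqrt n\,\mathrm{tr}(BW)/[2\,\mathrm{tr}\{(BV^o)^2\}]^{1/2}$ is within $C/\sqrt n$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

**Proof.** The matrix $nS$ is Wishart with $n-1$ degrees of freedom. Hence $\mathrm{tr}(BW)$ has the law of
$$
n^{-1}\sum_{i=1}^{n-1}\sum_k e_k(Z_{ik}^2-1),
$$
where the $e_k$ are the eigenvalues of $BV^o$ and the $Z_{ik}$ are independent standard normal variables. The tail bound is Bernstein's inequality for weighted sums of independent subexponential variables [20, Theorem 2.8.2]. Integrating it gives the moment bound. The inner sums are independent and identically distributed, with variance $2\sum_ke_k^2$ and kurtosis at most $15$. The Berry–Esseen theorem gives the last claim. □
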